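# Stabilizing Linear Infinite Networks from an Arbitrarily Small Random Fraction of Subsystems: Exact Conditions and Data-Driven Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing data-driven designs for infinite networks measure and actuate every subsystem. We study what remains possible when each subsystem is measured and actuated only with probability $p$, independently of the others. Stability is understood subsystem by subsystem, with a common decay rate and finite but non-uniform gains. For heterogeneous linear networks on graphs of subexponential growth that are locally controllable under full actuation, we prove that the supremum of the almost surely achievable rates is the same for all $0<p<1$. It is determined by the finitely supported eigenvectors. If there are none and the growth is polynomial, a stabilizing controller is obtained from finitely many samples at each active subsystem, given prior bounds and sufficiently small noise. For stabilizable translation-invariant networks on $\mathbb Z^d$ with a known model, we prove a trichotomy governed by the unstable factors of the characteristic polynomial. Either no $p<1$ suffices, or finite mean-square gains have a nontrivial threshold in $p$, or every $p>0$ allows gains with all moments finite.

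## 1. Introduction

Infinite networks are used to obtain guarantees that do not deteriorate as a network grows. Zaker et al. (2026a) stabilize an unknown linear infinite network by learning an exponential input-to-state stability (eISS) certificate for each subsystem and applying the small-gain theorem of Kawan et al. (2021). Zaker et al. (2026b) extend this to polynomial subsystems with unknown couplings. In both works, each of infinitely many subsystems must deliver data and run a controller. If each fails to do so independently with any positive probability, then arbitrarily large clusters of failures occur almost surely. An unstable subsystem without a controller has no eISS certificate, so small-gain reasoning no longer applies. This raises the question of how many failures an infinite network can tolerate. One might expect stabilization to become impossible once the failed subsystems percolate.

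Control through a subset of nodes has mostly been studied for finite networks or for designed subsets. Liu et al. (2011) count the driver nodes needed for structural controllability. Pasqualetti et al. (2014) bound the control energy in terms of their number and decouple a network by actuating the boundaries of a partition. Enyioha et al. (2014) study leader fractions in infinite networks. Wan and Zhang (2025) and Bourroux et al. (2026) treat deterministic observation and control sets for lattice Schrödinger and heat equations. Closest to our random model is the work of Curtis et al. (2022) on random zero forcing sets, a combinatorial sufficient condition for controllability. On $\mathbb Z^2$, zero forcing is a bootstrap percolation process of the kind classified by Bollobás et al. (2015). Such arguments use only the sparsity pattern, so they do not give an exact condition for a prescribed network.

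Localized controllers can be parametrized by system level synthesis (Wang et al., 2019) and learned online (Yu et al., 2023). There, the existence of a localized closed loop is a hypothesis or is tested numerically. We derive it for a sparse random set of sensors and actuators.

**Contribution.** We show that percolation of the failed subsystems is not the obstruction.

1. Under subexponential growth and local controllability of the fully actuated network, the almost sure decay rate is limited only by finitely supported eigenvectors. Hence a network that tolerates some positive failure rate tolerates every failure rate below one (Theorem 1). No small-gain condition is needed. The statement fails on a tree.
2. If there are no such eigenvectors and the growth is polynomial, a controller follows from linear conditions on data from the active subsystems alone (Theorem 2). All subsystem and coupling matrices may be unknown. Noisy data require prior bounds, and the admissible noise level varies between subsystems.
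3. For stabilizable translation-invariant lattices, we remove the local controllability assumption and determine exactly when every $p>0$ allows finite mean-square gains (Theorem 3).

Theorems 1 and 3 are existence results whose controllers use the model. The gains vary between subsystems, and Theorem 3 shows that this is unavoidable.

**Notation.** We write $\operatorname{dist}$ for graph distance, $\mathcal B(i,r)$ for the closed ball, and $|\cdot|$ for the Euclidean or $\ell^2$ norm, or for cardinality. An infinite matrix is *locally finite* if every row and every column has finitely many nonzero entries. The letters $C,c$ denote positive constants that may change between occurrences. The unit torus in $\mathbb C^d$ is $\mathbb T^d$, and $z^\alpha=z_1^{\alpha_1}\cdots z_d^{\alpha_d}$.

## 2. Preliminaries

### 2.1 Finite Subsystems

**Definition 1.** Consider a connected graph on $\mathbb N^+$ with neighbor sets $\mathscr N_i$. Subsystem $i$ is

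$$\Omega_i:\quad \dot x_i=A_ix_i+B_iu_i+\sum_{j\in\mathscr N_i}D_{ij}x_j+w_i,$$

where $w_i$ is a disturbance. The dimensions of $x_i$ and $u_i$ are at most $n$, and all matrices are uniformly bounded. Some $D_{ij}$ may vanish.

**Assumption 1.** The growth function $V(r)=\sup_i|\mathcal B(i,r)|$ is finite, and $r^{-1}\log V(r)\to0$.

### 2.2 Infinite Networks

The network $\Omega$ is $\dot x=Ax+Bu+w$, where $B=\operatorname{diag}(B_i)$ and $A$ has blocks $A_i$ and $D_{ij}$. The next assumption concerns the network with all actuators present.

**Assumption 2 (local controllability).** There is $\rho\in\mathbb N^+$ such that every vector supported at one subsystem $j$ equals $\sum_{k<\rho}A^kBu^k$ for some $u^k$ supported in $\mathcal B(j,\rho)$.

This holds with $\rho=n$ if every $(A_i,B_i)$ is controllable and the range of each $D_{ij}$ lies in that of $B_i$, however strong the coupling. Indeed, $\operatorname{diag}(A_i)$ then differs from $A$ by a nearest-neighbor feedback.

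**Definition 2.** Each subsystem belongs to the *active set* $S$ with probability $p$, independently. The other subsystems are *hidden*: they evolve with $u_i=0$ and are never measured. Thus

$$\dot x=Ax+B_Su+w,\qquad y=C_Sx=(x_i)_{i\in S},\tag{1}$$

where $B_S$ consists of the active columns of $B$. The controller may depend on $S$.

**Definition 3.** A *trapped mode* is a finitely supported complex vector $v\ne0$ with $Av=\lambda v$ or $v^\top A=\lambda v^\top$. We let $\lambda_*$ be the supremum of $\operatorname{Re}\lambda$ over trapped modes, with $\lambda_*=-\infty$ if there are none.

### 2.3 Nodewise eISS Property

**Definition 4.** A causal controller $y\mapsto u$ renders (1) *nodewise eISS with rate* $\mu>0$ if there are $M_{ij}\ge0$ with

$$M_i:=\sum_j(M_{ij}+M_{ji})<\infty\quad\text{for all } i$$

such that the following holds. Whenever $x(0)$ and the continuous disturbance $w$ vanish outside a finite set of subsystems, the closed loop has exactly one solution that is bounded on bounded time intervals, uniformly in $i$. This solution satisfies

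$$|x_i(t)|+|u_i(t)|\le\sum_jM_{ij}\Big(e^{-\mu t}|x_j(0)|+\sup_{\tau\le t}|w_j(\tau)|\Big).$$

The *gain* $M_i$ bounds both the effect of the whole network on subsystem $i$ and the effect of subsystem $i$ on the whole network. If $\sup_iM_i<\infty$, Schur's test gives $|x(t)|\le Me^{-\mu t}|x(0)|$ for $w=0$. This is uniform global exponential stability (UGES).

Fix $\mu>0$. A *filter* is an operator $f\mapsto g_0f+g*f$ on signals defined for $t\ge0$, with finite norm $|g_0|+\int_0^\infty e^{\mu t}|g(t)|\,dt$. Put

$$a=\mu+1,\qquad \sigma=\frac1{s+a},\qquad \hat A=A+aI,\qquad P=I-\sigma\hat A.$$

The filter $\sigma$ has norm one, and (1) becomes $Px-\sigma B_Su=f$ with $f=e^{-at}x(0)+\sigma w$. We seek matrices of filters satisfying

$$P\Phi-\sigma B_S\Gamma=I,\qquad \Psi P+\Theta C_S=I,\tag{2}$$

and use the controller

$$\xi=(I-\Phi)\xi+\Theta y+\sigma\Psi B_Su,\qquad u=\Gamma\xi.\tag{3}$$

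This is the system level controller of Wang et al. (2019), driven by a state estimate. It has no algebraic loop, since $I-\Phi$ is strictly proper. Components of $\xi$ indexed by hidden subsystems are controller variables and can be stored at the nearest active subsystem.

**Lemma 1.** *Let (2) hold. Suppose that, after replacing entries by their norms, every finite product of the matrices in (2) has finite row and column sums. This is the case if they are locally finite. Then (3) renders (1) nodewise eISS with rate $\mu$, and*

$$\xi=(I-P\Psi)f,\qquad x=\Phi\xi+\Psi f,\qquad u=\Gamma\xi.\tag{4}$$

All proofs are given in the Appendix.

## 3. Main Results

### 3.1 Stabilization from a Random Fraction

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu>0$ and $0<p<1$.*

*(a) If $\lambda_*<-\mu$, then almost surely (2) has a locally finite solution with rational entries, and (3) renders the network nodewise eISS with rate $\mu$. A disturbance entering at $j$ affects $x$ and $u$ only within a distance $R_j$, where*

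$$\mathbb P(R_j>r)\le Ce^{-cr}$$

*and $C,c$ depend only on $p,n,\rho,V$.*

*(b) If $\lambda_*>-\mu$, then with positive probability no causal controller achieves nodewise eISS with rate $\mu$.*

Part (a) applies on $\mathbb Z^2$ with arbitrarily small $p$, where the hidden subsystems form an infinite cluster. Each disturbance is nevertheless confined exactly to a finite region. The main ingredient is the following lemma.

**Lemma 2.** *Let Assumption 1 hold and let $p>0$. Let $Z\subset\mathbb C$ be nonempty and closed under conjugation, and let $\mathcal R$ be the ring of real rational functions without poles in $Z$. Let $\mathsf P$ be a nearest-neighbor block matrix and $\mathsf B$ a block-diagonal matrix, both with polynomial entries of degree at most $n$ and blocks of size at most $n$. Suppose that:*

- *(H1) for every $t\in Z$, $\mathsf P(t)$ has no nonzero finitely supported left null vector;*
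- *(H2) for some $\rho'\ge0$ and every $j$, block column $j$ of the equation $\mathsf PX+\mathsf BU=I$ has a solution over $\mathcal R$ supported in $\mathcal B(j,\rho')$.*

*Let $r_j$ be the least $r$ for which this block column has a solution with $X$ supported in $\mathcal B(j,r)$ and $U$ supported in $S\cap\mathcal B(j,r)$. Then, for $\ell\in\mathbb N^+$ and $r=(2\ell+1)(2\rho'+2)$,*

$$\mathbb P(r_j>r)\le4n^2V(r)(1-p)^\ell.\tag{5}$$

*If $Z=\mathbb C$, the solution can be chosen with degree at most $4n^2V(r_j)$.*

The proof uses concentric shells around $j$. Each shell could control its whole interior if it were fully active. Its active part therefore removes, on average, a fraction $p$ of what the outer shells have left uncontrolled. The passage from a boundary to its interior follows Delyon and Souillard (1984). The sampling inequality is familiar from matroids and submodular functions (Karger, 1998; Feige et al., 2011). We apply it first to the rank of a module and then to its torsion, which treats all frequencies at once.

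**Remark 1.** Assumption 1 cannot be dropped. On the rooted binary tree, let

$$\dot x_i=3x_{\mathrm{parent}(i)}+\sum_{j\text{ child of }i}x_j+u_i,$$

with no parent term at the root. Assumption 2 holds. The eigenvalue equation at a child of a deepest vertex of the support shows that there are no trapped modes.

Set $v=1$ at the root. For each vertex $i$ in the support and each of its two children, choose one child $k$ of that child and set $v_k=-v_i/3$. Then $v\in\ell^1$ and $v^\top A=0$. If the support is hidden, $v^\top x$ is conserved and stabilization is impossible. A hidden choice exists with probability $\lim\theta_k$, where $\theta_0=1$ and $\theta_{k+1}=(1-p)(1-(1-\theta_k)^2)^2$. By induction, this is at least $2/3$ when $p\le5/32$.

### 3.2 Data-Driven Approach

Now only the graph, the dimensions and $S$ are known. We perform one undisturbed experiment from an unknown bounded initial state. Each active input channel $k$, with column $b_k$ of $B_S$, makes one unit step at a time $t_k\in(0,1)$, and these times are distinct. Then

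$$x_i(t)=(e^{At}x(0))_i+\sum_k\sum_{l\ge0}(A^lb_k)_i\frac{(t-t_k)_+^{l+1}}{(l+1)!}.$$

For fixed $m$, the terms with $l\le m$ involve finitely many channels, and the remaining terms have a Lipschitz derivative of order $m+1$. Hence the jump of $x_i^{(m+1)}$ at $t_k$ is the Markov parameter $(A^mb_k)_i$. For $i\in S$, forward and backward differences with small step $\tau$ and measurement noise $\varepsilon$ recover it with error $O(\tau+\varepsilon\tau^{-m-1})$. The constant depends only on $m$ and on bounds for $A$, $B$ and $x(0)$.

Given orders $\nu=(\nu_i)_{i\in S}$, let $\mathcal O$ stack the $i$-th block rows of $A^m$ for $i\in S$ and $m<\nu_i$. Let $\mathcal C$ collect the $i$-th block columns of $A^mB$ for the same pairs $(i,m)$. The matrices

$$H=\mathcal O\mathcal C,\qquad H_A=\mathcal O\hat A\mathcal C,\qquad H_B=\mathcal OB_S,\qquad H_C=C_S\mathcal C$$

are formed from Markov parameters between active subsystems. When they are locally finite, each active subsystem contributes finitely many samples. We mark their measured versions by a tilde.

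The design has two linear stages, with a real unknown $F$ and unknowns $\Phi,\Gamma,\Psi,\Theta$ polynomial in $\sigma$. The first stage is a Ho–Kalman realization step (Ho and Kalman, 1966):

$$\tilde HF\tilde H=\tilde H+\mathcal E_1.\tag{6}$$

With $\tilde P=I-\sigma\tilde H_AF$, the second stage is

$$\tilde P\Phi-\sigma\tilde H_B\Gamma=I+\mathcal E_2,\qquad \Psi\tilde P+\Theta\tilde H_CF=I+\mathcal E_3,\qquad \Phi|_{\sigma=0}=I.\tag{7}$$

The $\mathcal E_k$ are residuals. Stage (6) is a sparse system coupled across the network, whereas (7) splits into finite problems for single columns and rows. The controller is (3) with $\tilde H_B$ in place of $B_S$.

**Definition 5.** A *certificate* consists of:

- orders $\nu$ for which $\mathcal O$ and $\mathcal C$ are locally finite;
- locally finite real matrices with $\mathcal O^\sharp\mathcal O=I=\mathcal C\mathcal C^\sharp$;
- a locally finite polynomial solution $(\Phi^\circ,\Gamma^\circ,\Psi^\circ,\Theta^\circ)$ of (2).

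An *envelope* for a matrix specifies a locally finite support and, for each entry, bounds on its degree and coefficients. *Prior bounds* consist of $\nu$ and envelopes for $A$, $B$ and the matrices of a certificate.

The certificate itself is not known to the designer. Data entries that the envelopes force to vanish are set to zero.

**Theorem 2.** *Let $\mu>0$.*

*(a) Let $V$ grow at most polynomially, let Assumption 2 hold, and suppose there are no trapped modes. For every $p>0$, a certificate exists almost surely. For every $\delta>0$, with probability at least $1-\delta$ it exists with orders, support radii and degree bounds that depend only on the graph, $n,\rho,p$ and $\delta$.*

*(b) Fix $S$ and prior bounds. These determine envelopes for the unknowns, and positive entrywise tolerances for the residuals and the data errors, with the following property. Consider any network that has a certificate within the prior bounds, and any data within tolerance. Then (6) is feasible within its envelope and tolerances, and so is (7) for every such $F$. Every resulting controller renders the network nodewise eISS with rate $\mu$. For exact data and zero residuals, no bounds on coefficients are needed.*

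A small enlargement of the active set restores uniform bounds.

**Corollary 1.** *In Theorem 1(a), suppose that $A_i,B_i,D_{ij}$ take finitely many values. For every $\epsilon>0$, a local rule that uses the model enlarges $S$, adding each subsystem with probability at most $\epsilon$, so that UGES with rate $\mu$ is achievable. If there are no trapped modes, Theorem 2(b) applies to the enlarged set with uniform prior bounds and tolerances, and yields UGES.*

### 3.3 A Trichotomy for Translation-Invariant Networks

Let the subsystems be indexed by $\mathbb Z^d$, with $B_i=B_0$, and let $A$ be a finite-range convolution with Laurent polynomial symbol $A(z)$. We replace Assumption 2 by the following.

**Assumption 3.** The pair $(A(z),B_0)$ is stabilizable for every $z\in\mathbb T^d$.

This is equivalent to exponential stabilizability with all subsystems active (Bamieh et al., 2002).

Factor $\det(sI-A(z))$ into irreducibles in $\mathbb R[s,z^{\pm1}]$, each monic in $s$. Call a factor *unstable* if it vanishes at some point with $\operatorname{Re}s\ge0$ and $z\in\mathbb T^d$. The *dimension* of a polynomial is the dimension of the affine span of the exponents of $z$ occurring in it. We assume that an unstable factor exists, since otherwise no control is needed, and define

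$$d_*=\text{the smallest dimension of an unstable factor}.$$

Dimension zero describes waves that do not move, and dimension one describes waves guided along a lattice line.

**Theorem 3.** *Let Assumption 3 hold. There is $\mu_0>0$ such that the following holds for each $\mu\in(0,\mu_0)$ and $0<p<1$, where stabilization means nodewise eISS with rate $\mu$.*

*(a) If $d_*=0$, then for every $p$, almost surely no causal controller stabilizes the network.*

*(b) If $d_*=1$, then for every $p$ the network can be stabilized almost surely, with $\sup_i\mathbb EM_i^\gamma<\infty$ for some $\gamma>0$. For $p$ sufficiently close to one, $\sup_i\mathbb EM_i^2<\infty$ is achievable. For $p$ sufficiently close to zero, it is not achievable by any choice of causal controllers.*

*(c) If $d_*\ge2$, then for every $p$ the network can be stabilized almost surely with $\sup_i\mathbb EM_i^\gamma<\infty$ for all $\gamma>0$.*

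*In all three cases, almost surely no controller achieves UGES.*

The controllers in (b) and (c) let the active subsystems emulate a finite-range feedback for the fully active network. This can be, for instance, a translation-invariant gain certified by the method of Zaker et al. (2026a). Cases (b) and (c) differ because compensating a connected cluster of $k$ failures costs $e^{O(k)}$ in the first case and $e^{o(k)}$ in the second (Lemma 3).

## 4. Case Study

We apply the results analytically to the spring-coupled inverted pendulums of Zaker et al. (2026a), placed on $\mathbb Z^d$:

$$\ddot\theta_i=\frac g{l_i}\theta_i+\frac1{m_il_i^2}\Big(u_i+\sum_{j\in\mathscr N_i}k_{ij}(\theta_j-\theta_i)\Big).$$

Let the masses, lengths and spring constants vary arbitrarily in a compact subset of $(0,\infty)$. Assumption 2 holds because the springs act through the input channel.

There are no trapped modes. To see this, take a site $j$ of the support with largest first coordinate. The eigenvalue equation at $j+(1,0,\dots,0)$ forces one component of $v_j$ to vanish, and the equation at $j$ then forces the other. Theorems 1 and 2 therefore apply for every $p>0$ and every rate.

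For identical pendulums, the characteristic polynomial is

$$s^2-\frac gl-\frac k{ml^2}\sum_{h=1}^d(z_h+z_h^{-1}-2).$$

It is irreducible, since its $s$-free part has odd top degree in $z_1$. It is unstable at $z=(1,\dots,1)$. Hence $d_*=d$. By Theorem 3, a chain needs a positive minimum density of active pendulums for finite mean-square gains, whereas any positive density suffices for a planar array.

Case (a) also occurs. Place two identical pendulums at each site of a chain, and connect each to all four pendulums at the adjacent sites. The antisymmetric motion of one pair is trapped, with $\lambda^2=g/l-4k/(ml^2)$. This is positive for the values $g=9.8$, $m=1.5$, $l=3$, $k=2$ of Zaker et al. (2026a). That network is stabilizable when fully active but tolerates no positive failure rate.

## Appendix

### Proof of Lemma 1

The closed loop is $\mathcal D\,(x,\xi)=(f,0)$, where by (2)

$$\mathcal D=\begin{bmatrix}P&-\sigma B_S\Gamma\\-\Theta C_S&\Phi-\sigma\Psi B_S\Gamma\end{bmatrix}=\begin{bmatrix}I&0\\\Psi&I\end{bmatrix}\begin{bmatrix}P&I\\-I&0\end{bmatrix}\begin{bmatrix}I&-\Phi\\0&I\end{bmatrix}.\tag{8}$$

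It has the two-sided inverse

$$\mathcal G=\begin{bmatrix}I&\Phi\\0&I\end{bmatrix}\begin{bmatrix}0&-I\\I&P\end{bmatrix}\begin{bmatrix}I&0\\-\Psi&I\end{bmatrix}.\tag{9}$$

The summability hypothesis justifies these products, also on bounded signals. This gives existence, uniqueness and (4). A filter of norm $N$ maps a component of $f_j$ to a signal bounded by $N(e^{-\mu t}|x_j(0)|+\sup_{\tau\le t}|w_j(\tau)|)$, which yields the gain estimate. Since all of $\mathcal D$ is inverted, perturbations of the controller equation also have stable responses. ∎

### Proof of Lemma 2

The ring $\mathcal R$ is a principal ideal domain. Put $\kappa=2\rho'+2$ and, for $1\le h\le2\ell$,

$$W_h=\mathcal B(j,h\kappa),\qquad T_h=\{i:\ h\kappa-\rho'<\operatorname{dist}(i,j)\le h\kappa+\rho'+2\}.$$

The shells $T_h$ are disjoint, lie in $\mathcal B(j,r)$, and satisfy $T_{h-1}\subset W_h$.

Let $\mathcal M$ be the $\mathcal R$-module of vectors supported in $\mathcal B(j,r+1)$, modulo the columns of $\mathsf P$ indexed by $\mathcal B(j,r)$. For a set $T$, let $\langle T\rangle\subset\mathcal M$ be generated by the columns of $\mathsf B$ indexed by $T$. At most $N=2nV(r)$ columns of $\mathsf P$ and $\mathsf B$ are involved.

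*Step 1: every vector $v$ supported in $W_h$ lies in $\langle T_h\rangle$.* By (H1), the rows of $\mathsf P$ indexed by $W_h$ have full rank at every point of $Z$. Their maximal minors therefore generate $\mathcal R$, so these rows define a surjective map. Hence there is $X$, supported within distance one of $W_h$, such that $v-\mathsf PX$ vanishes on $W_h$. This remainder is supported at distances $h\kappa+1$ and $h\kappa+2$ from $j$. Applying (H2) at those subsystems proves the claim.

*Step 2: sampling one shell.* Let $Q_h$ be the image of $\langle T_h\rangle$ in

$$\mathcal M_h=\mathcal M\big/\big\langle S\cap(T_{h+1}\cup\dots\cup T_{2\ell})\big\rangle.$$

Let $Q_0$ be the image in $\mathcal M_0$ of the vectors supported at $j$. If $Q_0=0$, then $r_j\le r$. By Step 1, $Q_{h-1}$ is a submodule of $Q_h/\langle S\cap T_h\rangle$. Moreover, $Q_h$ is determined by the outer shells and is independent of $S\cap T_h$.

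Let $\varphi$ denote rank or, when $Q_h$ is a torsion module, dimension over $\mathbb R$. Both are nonnegative and additive in exact sequences. Order $T_h$. Let $g_i$ be the increase of $\varphi$ when the columns at $i$ are added to all earlier columns, so that $\sum_ig_i=\varphi(Q_h)$. Adding the columns at $i$ to a smaller submodule increases $\varphi$ by at least $g_i$. The submodule generated by $S\cap T_h$ therefore has $\varphi\ge\sum_{i\in S\cap T_h}g_i$. Consequently,

$$\mathbb E\big[\varphi(Q_{h-1})\,\big|\,S\cap(T_{h+1}\cup\dots\cup T_{2\ell})\big]\le(1-p)\,\varphi(Q_h).\tag{10}$$

*Step 3: rank, then torsion.* Applying (10) to rank on the outer $\ell$ shells gives $\mathbb P(\operatorname{rank}Q_\ell>0)\le N(1-p)^\ell$.

If the rank is zero, $Q_\ell$ lies in the torsion submodule of $\mathcal M_\ell$. The module $\mathcal M_\ell$ is the cokernel of a matrix with at most $N$ columns and degree at most $n$. By the Smith form, the real dimension of its torsion is at most the degree of a nonzero minor of largest size, hence at most $nN$. Applying (10) to dimension on the inner $\ell$ shells shows that $Q_0\ne0$ with conditional probability at most $nN(1-p)^\ell$. Adding the two bounds gives (5).

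*Step 4: degree.* Let $Z=\mathbb C$ and $N'=2nV(r_j)$. Choose a nonzero minor $\Delta$ of largest size of the finite system defining $r_j$. Its degree is at most $nN'$. Cramer's rule gives kernel vectors that reduce every unknown outside this minor modulo $\Delta$. Cramer's rule then bounds the degree of the remaining unknowns by $2nN'$. ∎

### Proof of Theorem 1

(a) Take $Z=\{0\}\cup\{1/(\lambda+a):\operatorname{Re}\lambda\ge-\mu\}$, with variable $\sigma$. Elements of $\mathcal R$ are proper rational functions of $s$ with poles in $\operatorname{Re}s<-\mu$, so they are filters.

We apply Lemma 2 to $(P,-\sigma B)$ and to $(P^\top,I)$. Condition (H1) holds because $P=I$ at $\sigma=0$ and $\lambda_*<-\mu$. Condition (H2) is trivial for the second pair.

For the first pair, let $v$ be supported at $j$. By Assumption 2, $\hat A^\rho v=\sum_{k<\rho}\hat A^kBu^k$ with $u^k$ supported in $\mathcal B(j,2\rho)$. Since $I-\sigma^k\hat A^k=P\sum_{l<k}\sigma^l\hat A^l$, we have

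$$v\equiv\sigma^\rho\hat A^\rho v\equiv\sum_{k<\rho}\sigma^{\rho-k}Bu^k$$

modulo columns of $P$ indexed by $\mathcal B(j,3\rho)$. This is (H2) with $\rho'=3\rho$.

By (5) and Assumption 1, the radii $r_j,r_j'$ of the two pairs have uniform exponential tails. Assembling the columns, and transposing for the second pair, gives (2). For each $i$, the sum $\sum_j\mathbb P(\max(r_j,r_j')\ge\operatorname{dist}(i,j))$ converges. By Borel–Cantelli, the matrices are almost surely locally finite, and Lemma 1 applies. Finally, (4) gives

$$\mathbb P(R_j>2r+1)\le\sum_{i\notin\mathcal B(j,r)}\mathbb P\big(r_i'\ge\operatorname{dist}(i,j)\big)+\sum_{i\in\mathcal B(j,r+1)}\mathbb P(r_i>r)\le Ce^{-cr}.$$

(b) Take a trapped mode $v$ with $\operatorname{Re}\lambda>-\mu$. Its support is hidden with positive probability. For a left mode, $v^\top x(t)=e^{\lambda t}v^\top x(0)$ for every input. For a right mode, the real and imaginary parts of $e^{\lambda t}v$ produce $y=0$, to which a stabilizing controller responds with $u=0$. Either case contradicts Definition 4. ∎

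### Proof of Theorem 2

(a) Apply Lemma 2 with $Z=\mathbb C$ to the two pairs above, and also to $(sI-A,B)$ and $(sI-A^\top,I)$ with variable $s$. For $(sI-A,B)$, condition (H2) follows from Assumption 2 because $sI-A$ divides $s^kI-A^k$.

Choose $\bar r_j=C\log\big((2+\operatorname{dist}(1,j))/\delta\big)$, where we may assume $\delta<1$. For $C$ large, a union bound shows that, with probability at least $1-\delta$, all four radii at every $j$ are at most $\bar r_j$. The degrees are then at most $4n^2V(\bar r_j)$. Let $\nu_i$ be the least integer exceeding these bounds for all $j$ with $\operatorname{dist}(i,j)\le\bar r_j$. It grows polylogarithmically in $\operatorname{dist}(1,i)$, so $\mathcal O$, $\mathcal C$ and all four solutions are locally finite.

In the identity $(sI-A)X+BU=I$, multiply the coefficient of $s^k$ by $A^k$ on the left and sum over $k$. The first term telescopes to zero, leaving $\sum_kA^kBU_k=I$. This defines $\mathcal C^\sharp$, and the transposed pair defines $\mathcal O^\sharp$. Letting $\delta\to0$ gives almost sure existence.

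(b) Call a matrix *small* if it is a fixed finite sum of products of matrices with known envelopes, each product containing a data error or a residual. By local finiteness, each entry of a small matrix depends on finitely many error entries, and each error entry affects finitely many entries. Any prescribed positive bounds on the entries of a small matrix can therefore be met by positive tolerances. Write $\equiv$ for equality up to a small matrix.

Put $T=\mathcal CF$. Multiplying (6) by $\mathcal O^\sharp$ and $\mathcal C^\sharp$ gives $T\mathcal O\equiv I$. Therefore

$$\tilde P\equiv I-\sigma\mathcal O\hat AT,\quad \tilde P\mathcal O\equiv\mathcal OP,\quad T\tilde P\equiv PT,\quad \tilde H_B\equiv\mathcal OB_S,\quad \tilde H_CF\equiv C_ST.\tag{11}$$

*Feasibility.* The choice $F=\mathcal C^\sharp\mathcal O^\sharp$ solves (6) with a residual that is small in terms of the data errors alone. For any admissible $F$, relations (2) and (11) show that

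$$\Phi=I+\mathcal O(\Phi^\circ-I)T,\quad\Gamma=\Gamma^\circ T,\quad\Psi=I+\mathcal O(\Psi^\circ-I)T,\quad\Theta=\mathcal O\Theta^\circ$$

solve (7), with residuals that are small in terms of $\mathcal E_1$ and the data errors. These formulas determine the envelopes of the unknowns.

*Stability.* Let $\tilde{\mathcal D}$ be the first matrix in (8), formed with $(\tilde P,\tilde H_B,\tilde H_CF)$ in place of $(P,B_S,C_S)$. Let $\tilde{\mathcal G}$ be (9), formed with $\tilde P$. By (7), they are inverse to each other up to small matrices. The actual closed-loop matrix $\mathcal D$ has the lower right block of $\tilde{\mathcal D}$ and the other three blocks of (8).

With $J=\operatorname{diag}(\mathcal O,I)$ and $J'=\operatorname{diag}(T,I)$, (11) gives

$$J'J\equiv I,\qquad\tilde{\mathcal D}J\equiv J\mathcal D,\qquad J'\tilde{\mathcal D}\equiv\mathcal DJ'.$$

Hence the locally finite matrix $\mathcal G=J'\tilde{\mathcal G}J$ satisfies $\mathcal D\mathcal G=I-\Delta_1$ and $\mathcal G\mathcal D=I-\Delta_2$, with $\Delta_1,\Delta_2$ small.

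Choose the tolerances so that all row and column sums of the entry norms of $\Delta_1$, $\Delta_2$, $\mathcal G\Delta_1$ and $[0\ \ \Gamma]\mathcal G\Delta_1$ are at most $1/2$. The bound on $\Delta_2$ gives uniqueness of bounded solutions. A right inverse of $\mathcal D$ is $\mathcal G+\mathcal G\Delta_1(I-\Delta_1)^{-1}$. It has finite row and column sums, and so does the induced map to $u$. This proves nodewise eISS.

Next decrease the tolerances for $\mathcal E_1$ and the data until the candidates above are feasible for (7). Then decrease the data tolerances until (6) is feasible. For exact data and zero residuals, every congruence is an equality, and only supports and degrees are used. ∎

### Proof of Corollary 1

Activate $\mathcal B(j,3\rho)$ whenever one of the radii at $j$ used above exceeds $L$. A given subsystem is added with probability at most $CV(3\rho)e^{-cL}$, which is at most $\epsilon$ for large $L$. By (H2), all radii are now at most $\max(L,3\rho)$. Only finitely many local linear systems occur, up to relabeling, so their solutions can be chosen uniformly bounded. Thus $\sup_iM_i<\infty$.

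If there are no trapped modes, the certificate likewise has bounded orders, range, degree and coefficients. Row and column sums of small matrices are then bounded by a constant times the largest tolerance involved. Hence the proof of Theorem 2(b) applies with uniform tolerances and gives bounded gains. ∎

### The cost of a cluster of failures

Let $\mathbb A=\mathbb R[\sigma,z^{\pm1}]$, with $\|\cdot\|$ the sum of the absolute values of the coefficients. This norm is submultiplicative and dominates the filter norm. We identify $z^j$ with the unit vector at site $j$. Fix $\pi\in\mathbb A\setminus\{0\}$ with exponents of sup-norm at most $b\ge1$. For finite $W\subset\mathbb Z^d$, define

$$\operatorname{cost}_W(g)=\inf\{\|X\|:\ X\in\mathbb A,\ g-\pi X\text{ vanishes on }W\}.$$

This is subadditive, and $\operatorname{cost}_W(qg)\le\|q\|\operatorname{cost}_W(g)$ for $q\in\mathbb R[\sigma]$. One may always truncate $X$ to the sites within sup-distance $b$ of $W$.

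Call $W$ *connected* if it is connected by steps of sup-norm at most $2b$. Let $\eta(k)$ be the supremum of $1+\operatorname{cost}_W(z^j)$ over connected $W$ with $|W|\le k$ and $j\in W$.

**Lemma 3.** *If every irreducible factor of $\pi$ has dimension at least one, then $\log\eta(k)=O(k)$. If every irreducible factor has dimension at least two, then $\log\eta(k)=o(k)$.*

**Proof.** *Step 1: clearing a slab.* Let $\omega$ be a nonzero linear functional on $\mathbb R^d$. Group the terms of $\pi$ by level:

$$\pi=\sum_{h=1}^mc_hz^{\alpha_h},\qquad\omega(\alpha_1)<\dots<\omega(\alpha_m),$$

where all exponents of $c_h$ lie in $\ker\omega$. Suppose that $q\in\mathbb R[\sigma]$ lies in the ideal generated by the $c_h$. We claim that there are $N\in\mathbb N^+$ and $C$ such that, for every $\ell\in\mathbb N^+$, every interval $\mathcal I$ of length $\ell$ and every site $j$,

$$q^{N\ell}z^j=\pi X+U,\qquad U=0\text{ on }\omega^{-1}(\mathcal I),\tag{12}$$

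where $X,U$ have norm at most $C^\ell$ and are supported within distance $C\ell$ of $j$.

We first prove this with $c_h^{N_h\ell}$ in place of $q^{N\ell}$, by induction on $h$. If $j$ is outside the slab, take $X=0$. Otherwise use

$$c_h\equiv-\sum_{l\ne h}c_lz^{\alpha_l-\alpha_h}\pmod\pi.$$

Raise both sides to the power $N_h\ell$. The two powers differ by $\pi$ times an element of norm at most $C^\ell$ and radius at most $C\ell$. Expand the right side into at most $m^{N_h\ell}$ products.

- A product with at least $N_l\ell$ factors of some index $l<h$ is handled by induction, applied to each monomial of its remaining factors.
- Every other product has at most $(N_1+\dots+N_{h-1})\ell$ factors that lower the level, and all its other factors raise it. For $N_h$ large, it raises the level by more than $\ell$ and moves $j$ out of the slab.

This completes the induction. Now write $q=\sum g_hc_h$ and put $N=\sum N_h$. Every term in the expansion of $q^{N\ell}$ is divisible by some $c_h^{N_h\ell}$, which proves (12).

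*Step 2: the first assertion.* Choose $\omega$ injective on $\mathbb Z^d$. The $c_h$ then lie in $\mathbb R[\sigma]$. They are coprime, because $\pi$ has no factor of dimension zero. Taking $q=1$ in (12) gives, for every finite $W$,

$$\operatorname{cost}_W(z^j)\le C_0^{1+\operatorname{diam}W}.\tag{13}$$

A connected set has diameter $O(|W|)$, so the first assertion follows.

*Step 3: a slab along every line.* Assume from now on that all factors have dimension at least two. For a line $\Lambda\subset\mathbb R^d$ through zero, choose $\omega_\Lambda\neq0$ vanishing on $\Lambda$ and at no lattice point outside $\Lambda$. If $\Lambda\cap\mathbb Z^d=\{0\}$, then (12) holds with $q=1$ as before.

Otherwise $\Lambda\cap\mathbb Z^d=\mathbb Z\alpha$, and the $c_h$ lie in $\mathbb R[\sigma,z^{\pm\alpha}]$. A common factor would give a factor of $\pi$ of dimension at most one. By Gauss's lemma, the $c_h$ are therefore coprime over $\mathbb R(\sigma)$. Clearing denominators in a Bézout identity shows that (12) holds with some $q_\Lambda\ne0$.

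*Step 4: cutting a connected set.* Suppose the second assertion fails. Then, along a subsequence, there are connected sets $W_k\ni0$ with $|W_k|\le k$ and

$$\operatorname{cost}_{W_k}(1)\ge e^{\epsilon_0k}\tag{14}$$

for some $\epsilon_0>0$. The rescaled sets $W_k/k$ have spanning trees of bounded length. We use three classical facts (Falconer, 1985, Chapter 3; Mattila, 1995, Theorem 7.7).

- Uniformly bounded continua of bounded length have a subsequence converging in Hausdorff distance to a continuum of finite length (Blaschke, Gołąb).
- At almost every point $x$ of a continuum $E$ of finite length, with respect to length, there is a line $\Lambda$ with $\operatorname{dist}(x'-x,\Lambda)=o(|x'-x|)$ for $x'\in E$. This follows from the existence of measure-theoretic tangents, since by connectedness a point outside a cone carries a proportional length of $E$ outside a narrower cone.
- The integral over $t$ of the number of points of a Borel set on the hyperplane $\{x_h=t\}$ is at most a constant times the length of the set.

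Pass to a subsequence with $W_k/k\to E$, and fix $\delta>0$. By the last two facts, there is a cubic grid of mesh $\delta$ whose walls meet $E$ in finitely many points $x^{(l)}$, each with a tangent line $\Lambda_l$. Put $q=\prod_lq_{\Lambda_l}$. Then (12) holds for all $\omega_{\Lambda_l}$ with this $q$ and common constants $N_\delta,C_\delta$. Below, $C_\delta$ may depend on $\delta$ and the grid, whereas $C$ does not.

Let $\varrho>0$ be small, and put $\ell=\lceil\varrho k\rceil$ and $D=N_\delta\ell$. Consider a site $j\in W_k$ within sup-distance $2b$ of the walls scaled by $k$. It lies at distance $o(k)$ from some $kx^{(l)}$. By tangency, for $\varrho$ small and then $k$ large, all sites of $W_k$ within distance $C_\delta\ell$ of $j$ lie in the slab $|\omega_{\Lambda_l}(\,\cdot-kx^{(l)})|\le\ell/2$. Hence (12) gives $\operatorname{cost}_{W_k}(q^Dz^j)\le C_\delta^\ell$.

For an arbitrary site $i$, apply (13) to the lattice points of its scaled grid cell, and truncate $X$. This writes $z^i$ as $\pi X$ plus a remainder supported within sup-distance $2b$ of the walls. Both $X$ and the remainder have norm at most $C^{1+\delta k}$. Sites of the remainder outside $W_k$ cost nothing, and those inside were just treated. Therefore

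$$\operatorname{cost}_{W_k}(q^Dg)\le C^{1+\delta k}C_\delta^\ell\,\|g\|\qquad\text{for all }g\in\mathbb A.\tag{15}$$

*Step 5: removing $q^D$.* Since $\pi$ and $q$ have no common factor, the ideal $(\pi,q)$ contains a nonzero $\psi\in\mathbb R[z^{\pm1}]$. Expanding a power gives $\psi^D=\pi g_1+q^Dg_2$ with $\|g_1\|,\|g_2\|\le C_\delta^\ell$. Thus (15) also holds with $\psi^D$ in place of $q^D$.

We construct a fundamental solution of $\psi^D$ by the Malgrange–Ehrenpreis device (Hörmander, 1983, Section 7.3). For each $\theta\in[0,2\pi]^d$, choose $\zeta(\theta)\in\mathbb C^d$ with $|\zeta(\theta)|\le\delta$ such that $\psi$ has no zero on the circle

$$z=\exp\big(\mathrm i(\theta+e^{\mathrm i\phi}\zeta(\theta))\big),\qquad\phi\in[0,2\pi].$$

This is possible because $\psi$ has isolated zeros along a generic complex line. By compactness, $\zeta$ can be chosen measurable with finitely many values, and with $|\psi|\ge1/C_\delta$ on all the circles.

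Let $Y_j$ be the real part of the average of $z^{-j}\psi(z)^{-D}$ over $\theta$ and $\phi$. By the mean value property in $\phi$, the average of $z^{-j}$ is $1$ for $j=0$ and $0$ otherwise. Hence $\psi^DY=1$ as a convolution identity, and $|Y_j|\le C_\delta^\ell e^{\delta|j|}$.

Only the values of $Y$ within distance $C_\delta\ell$ of $W_k$ affect $\psi^DY$ on $W_k$. Truncating $Y$ there and applying (15) with $\psi^D$ gives

$$\limsup_kk^{-1}\log\operatorname{cost}_{W_k}(1)\le C\delta+C_\delta\varrho.$$

Letting $\varrho\to0$ and then $\delta\to0$ contradicts (14). ∎

### Proof of Theorem 3

*Step 1: reduction to a scalar equation.* Let $d_*\ge1$. The Riccati gain of $(A(z),B_0)$ is continuous on $\mathbb T^d$. Approximating it gives a real Laurent polynomial matrix $K(z)$ with $A(z)+B_0K(z)$ Hurwitz on $\mathbb T^d$. Choose $\mu_0>0$ so that, on $\mathbb T^d$, these eigenvalues and the roots of all stable factors have real part at most $-\mu_0$.

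Replace each factor $\chi$ of degree $m$ in $s$ by $\sigma^m\chi(\sigma^{-1}-a,z)$. For unstable factors, this preserves irreducibility and dimension. We obtain $\det P=\pi\pi_s$, where $\pi$ collects the unstable factors. The symbols $\pi_s^{-1}$ and $(P-\sigma BK)^{-1}$ are analytic in $z$ near $\mathbb T^d$, with values in filters. Their coefficients therefore decay exponentially in space.

Suppose that scalar matrices on $\mathbb Z^d$ satisfy

$$\pi X+U=I,\qquad X'\pi+U'=I,\tag{16}$$

where the hidden rows of $U$ and the hidden columns of $U'$ vanish. Let them act componentwise on vector signals. Put $Q=\pi_s^{-1}\operatorname{adj}P$, so that $PQ=QP=\pi I$. Then

$$\Phi=(I-\sigma QBXK)(P-\sigma BK)^{-1},\qquad\Gamma=UK(P-\sigma BK)^{-1},$$

$$\Psi=X'Q,\qquad\Theta=U'$$

satisfy (2), after the zero rows of $\Gamma$ and the zero columns of $\Theta$ at hidden sites are deleted.

*Step 2: solving (16).* Join sites at sup-distance at most $b$, and use this graph metric. Lemma 2 applies to $(\pi,I)$ with $Z=\mathbb C$. Indeed, (H2) is trivial, and (H1) holds because $\pi(\sigma,\cdot)\ne0$ for every $\sigma\in\mathbb C$.

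Fix $L\ge0$. Call $j$ *bad* if $r_j>L$ and *good* otherwise, and let $\epsilon_L$ be the probability of being bad. This event depends only on $S\cap\mathcal B(j,L)$. There are finitely many local patterns, so good sites have solutions of norm at most some $C_L$.

Let $W_j$ be the connected component of $j$ among the bad sites, in the sense of Lemma 3. Suppose $|W_j|\ge k$. Greedy selection gives $m=\lceil k/V(2L)\rceil$ bad sites, including $j$, that are more than $2L$ apart and are connected by steps of length at most $4L+2$. The corresponding $m$ events are independent. In a graph of degree at most $\Delta$, at most $(e\Delta)^m$ connected sets of size $m$ contain a given vertex. Hence

$$\mathbb P(|W_j|\ge k)\le\big(eV(4L+2)\,\epsilon_L\big)^{\lceil k/V(2L)\rceil}.\tag{17}$$

By (5), for every $p>0$ some $L$ makes this exponentially small in $k$. For $L=0$ we have $\epsilon_0\le1-p$, so the exponential rate tends to infinity as $p\to1$.

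For bad $j$, solve the equation on $W_j$ with norm at most $\eta(|W_j|)$, and truncate the solution. The remainder is supported on good sites within distance two of $W_j$. Remove it using their solutions. The resulting column $j$ of $X$ and $U$ has norm at most $C_L'\eta(|W_j|)$ and radius at most $2|W_j|+L+2$. All choices can be made as functions of finite patterns, so they are measurable. Applying the same construction to $\pi(\sigma,z^{-1})$ and transposing gives $X'$ and $U'$.

*Step 3: moments.* Call a random matrix $G$ *$\gamma$-tame* if $\mathbb E\|G_{ij}\|^\gamma\le Ce^{-c|i-j|}$. By (17) and Lemma 3, the matrices in (16) are $\gamma$-tame in each of these cases:

- $d_*\ge1$, $p>0$, and $\gamma$ is sufficiently small;
- $d_*\ge1$, $\gamma$ is prescribed, and $p$ is sufficiently close to one;
- $d_*\ge2$, $p>0$, and $\gamma$ is arbitrary.

The deterministic matrices in Step 1 are tame for all $\gamma$. A product of two $\gamma$-tame matrices of norms is $\gamma/2$-tame. This follows from Cauchy–Schwarz together with Minkowski's inequality, or with subadditivity for exponents below one. Likewise, row and column sums of a $\gamma$-tame matrix have uniformly bounded $\gamma$-th moments. Thus Lemma 1 applies almost surely. Since (4) contains a fixed number of factors, the positive assertions in (b) and (c) follow.

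*Step 4: lower bounds.* Let $\mu>0$, and let $\chi$ be an unstable factor of dimension $d_*$ and degree $m$ in $s$. The matrix $\chi(A(z),z)$ is singular. Choose a Laurent polynomial row vector $v$ with $v\,\chi(A,z)=0$ and $\ell^2$ norm one.

By irreducibility, $v,vA,\dots,vA^{m-1}$ are independent over $\mathbb R(z)$, hence on a dense open subset of $\mathbb T^d$. On their span, $A(z)$ acts as the companion matrix of $\chi$. By continuity of roots, there is a compact subset of $\mathbb T^d$ of positive measure on which they are independent and $\chi(\cdot,z)$ has a root with real part at least $-\mu/2$. On that set, $|v(z)e^{A(z)t}|\ge ce^{-\mu t/2}$. Parseval's identity gives

$$|ve^{(A+\mu I)t}|\ge ce^{\mu t/2}.\tag{18}$$

Let $\Sigma_L$ be the set of sites on which the functionals $x\mapsto(vA^kx)_0$, $k\le L$, depend. Reduction modulo $\chi$ expresses $vA^k$ through $v,\dots,vA^{m-1}$, using shifts of length $O(k)$ within the span of the exponents of $\chi$. Therefore $|\Sigma_L|\le CL^{d_*}$.

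Suppose $\Sigma_L$ is hidden and $w=0$. For $g(t)=e^{\mu t}(vx(t))_0$ and any controller,

$$g^{(k)}(t)=e^{\mu t}\big(v(A+\mu I)^kx(t)\big)_0,\qquad k\le L.$$

Put $\beta=\|A\|+\mu$ and $t=L/(e\beta)$, so that $(\beta t)^L/L!\le1$. Let $v_L=\sum_{k<L}t^kv(A+\mu I)^k/k!$. Taylor's formula gives

$$|(v_Lx(0))_0|\le2\sup_{\tau\le t}e^{\mu\tau}|x(\tau)|.\tag{19}$$

The omitted tail of the exponential series has norm at most $2$. By (18), $|v_L|\ge e^{cL}$ for large $L$. Taking coordinate vectors as initial states in (19) yields

$$4n\sum_{j\in\Sigma_L}M_j^2\ge e^{2cL}.\tag{20}$$

If $d_*=0$, the increasing sets $\Sigma_L$ have a finite union. Almost surely some translate of this union is hidden, and (20) contradicts finiteness of the gains. This proves (a).

If $d_*=1$, the set $\Sigma_L$ is hidden with probability at least $(1-p)^{CL}$. Hence

$$\sup_j\mathbb EM_j^2\ge\frac{(1-p)^{CL}e^{2cL}}{4nCL}.$$

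For $p$ sufficiently small, the right side tends to infinity with $L$. This completes (b).

Finally, for any $d_*$ and $p<1$, almost surely every ball has a hidden translate. Then (19) contradicts UGES with any rate $\mu>0$. ∎
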